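\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{On the Sample Complexity of a Monotone Leakage Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering errors let records of a held-out cluster leak into the training set. Barnes and Dubrawski showed that the validation loss decreases monotonically with the leakage rate if the learner exactly minimizes its population risk. No classifier trained on finitely many samples does so for all distributions. This paper asks how many samples a classifier needs in order to guarantee the same conclusion. On a single fold the guarantee is impossible. For the average over all $k$ folds it is possible, and we determine its cost. Consider binary classification on $d$ inputs with excess error $\eps$, which ordinarily takes $\Theta(d/\eps^2)$ samples. Guaranteeing that leakage never lifts the cross-validation error above its leak-free value takes $\Theta(d^2/\eps^2)$ samples. Guaranteeing that the error is monotone in the leakage rate takes
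\[
d^{\,2+\theta_k(1/\eps-2)+o(1)}\ \text{ samples},\qquad \theta_k=\frac{2}{(1+\sqrt{k-1})^2},
\]
as $d\to\infty$, and a number exponential in $1/\eps$ even when $d=1$. A convex curve cannot be guaranteed by any accurate classifier. Universally consistent classifiers with monotone curves nevertheless exist.
\end{abstract}

\section{Introduction}
Many datasets consist of groups of related records, and a predictor is useful only if it works on groups it has not seen. This is tested by holding out one group at a time. When the groups are themselves the output of a clustering algorithm, some records of the held-out group end up in the training set. It is usually taken for granted that such leakage flatters the predictor, and that more leakage flatters it more.

Barnes and Dubrawski \cite{BD19} made this belief precise. They studied the expected validation loss as a function of the leakage rate, which we call the \emph{leakage curve}. They proved that it is monotonically decreasing, and argued that under further conditions it is convex. These properties do real work: they justify a one-sided test for leakage, and they regularize the extrapolation of the curve back to zero leakage. They are derived, however, for a learner that outputs the best predictor for its training \emph{distribution}, whereas an actual learner sees only a sample.

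The difference matters in the simplest example. Suppose $55\%$ of the patients at one hospital and $95\%$ at another have some condition, and we predict by a majority vote of the training labels. Hold out the first hospital. A vote among records of the second almost always predicts the condition, which is also the best prediction at the first. Leaked records only make this vote less reliable, so leakage \emph{raises} the validation loss.

One may blame the learner and look for a better one. There is an encouraging precedent: the error of a classifier need not decrease with the sample size, but every classifier can be modified, at little cost, so that it does \cite{Bousquet}. We ask the corresponding question for leakage. \emph{Is there a classifier whose leakage curve always has the expected shape, and how many samples does it need?}

Table~\ref{tab:main} gives the answer. Properties that are easily conflated for a population-optimal learner have very different costs. Our main result is the exact exponent for monotonicity. With two clusters and excess error $5\%$, a monotone curve raises the sample complexity from order $d$ to $d^{11+o(1)}$. With no features at all, coming within $1\%$ of the Bayes error takes more than $10^{11}$ samples.

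\begin{table}[h]
\centering
\caption{Samples needed for excess error $\eps$ on $d$ inputs with $k$ clusters. Each guarantee must hold for all cluster distributions.}
\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Guarantee & Samples & Source\\
\midrule
None & $\Theta(d/\eps^2)$ & classical \cite{DGL}\\
Average over folds is optimistic & $\Theta(d^2/\eps^2)$ & Theorem~\ref{thm:opt}\\
Average over folds is monotone & $d^{\,2+\theta_k(1/\eps-2)+o(1)}$ & Theorem~\ref{thm:main}\\
\quad the same, for $d=1$ and $\eps\to0$ & $\exp\bigl((1+o(1))/(\ee\eps)\bigr)$ & Theorem~\ref{thm:coin}\\
Average over folds is convex & impossible for $\eps<1/8$ & Theorem~\ref{thm:no}\\
Every fold is optimistic & impossible for $\eps<1/2$ & Theorem~\ref{thm:no}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} fixes the model and Section~\ref{sec:properties} states the results. Section~\ref{sec:learners} describes the learners that attain the upper bounds, and Section~\ref{sec:previous} discusses earlier work. Complete proofs are in the appendix.

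\section{Problem Statement}\label{sec:problem}
Inputs lie in $\{1,\dots,d\}$, labels lie in $\{-1,+1\}$, and the loss is the zero-one loss. A \emph{learner} is any rule, possibly randomized, that turns a sample $S$ of $n$ labeled records into a classifier. It is described by the vector $a(S)\in[-1,1]^d$ of its mean predictions at the $d$ inputs. For a distribution $P$ of records, define its \emph{signed mass} $m_P$ and the learner's \emph{response} $F_P$ by
\[
(m_P)_j=P(j,+1)-P(j,-1),\qquad F_P=\E_{S\sim P^n}\,a(S).
\]
The signed masses fill the unit ball $\B$ of $\ell_1^d$, and $F_P$ is a polynomial in $P$. The expected error after training on $P$ and validating on $Q$ is
\[
\Err(P,Q)=\tfrac12-\tfrac12\ip{F_P}{m_Q}.
\]
The \emph{excess error} at $P$ is $\Err(P,P)$ minus the Bayes error, namely $\frac12(\|m_P\|_1-\ip{F_P}{m_P})$. A learner is \emph{$\eps$-accurate} if this is at most $\eps$ for every $P$.

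There are $k\ge2$ clusters of equal weight, with distributions $P_1,\dots,P_k$. Let $P_{-i}$ be the average of all but the $i$th. We use the unidirectional leakage model of \cite{BD19}: when cluster $i$ is held out, each training record independently comes from it with probability $p$. The leakage curves of fold $i$ and of the whole leave-one-cluster-out estimate are
\[
e^{(i)}(p)=\Err\bigl((1-p)P_{-i}+pP_i,\;P_i\bigr),\qquad \bar e(p)=\frac1k\sum_{i=1}^k e^{(i)}(p),\qquad 0\le p\le1 .
\]
For a given $k$, we call a learner
\begin{itemize}
\item \emph{optimistic} if $\bar e(p)\le\bar e(0)$ for all $p$ and all $P_1,\dots,P_k$;
\item \emph{monotone} if $\bar e$ is nonincreasing for all $P_1,\dots,P_k$.
\end{itemize}
A monotone learner is optimistic. Let $n_{\rm opt}(d,k,\eps)$ and $n_{\rm mon}(d,k,\eps)$ be the smallest sample sizes of an $\eps$-accurate learner of each kind. Our goal is to determine them. Logarithms are natural, $\ee$ is Euler's number, and $\one_j$ is the $j$th unit vector.

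One can also condition on the number of leaked records, which gives the sequence $e_0,\dots,e_n$ recovered by the estimators of \cite{BD17,BD19}. The curve is the Bernstein polynomial of that sequence, so it inherits optimism, monotonicity and convexity from it. All our lower bounds and impossibility results therefore apply to the sequence as well.

\section{Theoretical Properties}\label{sec:properties}
We first dispose of the two guarantees that no sample size can provide.

\begin{theorem}\label{thm:no}
Fix any $n$, $d$ and $k$.
\begin{enumerate}
\item[(a)] If $e^{(1)}(1)\le e^{(1)}(0)$ for all $P_1,\dots,P_k$, then $F_P$ does not depend on $P$. Such a learner is not $\eps$-accurate for any $\eps<1/2$.
\item[(b)] If $\bar e$ is convex for all $P_1,\dots,P_k$, then the learner is not $\eps$-accurate for any $\eps<1/8$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:no}.\end{proof}

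So every classifier whose response depends on its data has a fold on which leakage hurts. Averaging over folds removes this obstruction, but it leaves a strong structural constraint.

\begin{theorem}\label{thm:structure}
For an optimistic learner there is a polynomial map $F$ such that $F_P=F(m_P)$ for all $P$. It satisfies $\ip{DF(m)v}{v}\ge0$ for $m\in\B$ and $v\in\R^d$, and
\begin{equation}\label{eq:slope}
|\partial_jF_j(m)|\le\sqrt{\frac{n}{1-\|m\|_1}}\qquad\text{for }\|m\|_1<1 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

In words, an optimistic learner must treat a rare input with clean labels exactly like a frequent input with noisy labels and the same signed mass. This is already fatal for linear classification.

\begin{corollary}\label{cor:threshold}
Suppose a learner with inputs in $\R$ is optimistic on finitely supported clusters. Whatever its sample size, for each $\delta>0$ there is a distribution $P$, labeled without noise by a threshold, with $\Err(P,P)\ge\frac12-\delta$.
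\end{corollary}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

On a finite domain, the constraint squares the dependence on $d$.

\begin{theorem}\label{thm:opt}
For all $d\ge1$, $k\ge2$ and $0<\eps\le1/8$,
\[
\frac{d^2}{128\,\eps^2}\;\le\; n_{\rm opt}(d,k,\eps)\;\le\;\Bigl\lceil\frac{d^2}{\eps^2}\Bigr\rceil .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

Monotonicity is far more expensive. For fixed $d$, the best possible rate falls from $n^{-1/2}$ to $1/\log n$.

\begin{theorem}\label{thm:coin}
For all $d\ge1$, $k\ge2$ and $0<\eps\le1/8$,
\[
n_{\rm mon}(d,k,\eps)\ge0.4\,\eps^2d^2\exp\Bigl(\frac1{\ee\eps}\Bigr).
\]
Conversely, for every $n\ge8$ there is a learner that is monotone for all $k$ and has excess error at most $(\log d+1/\ee)/(\log n-2)$. In particular, $n_{\rm mon}(1,k,\eps)\le8\exp(1/(\ee\eps))$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:coin}.\end{proof}

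\begin{remark}
Monotone learners can be universally consistent on a Euclidean space. Partition a slowly growing box into slowly shrinking cubes, and add one cell for the outside, so that the number of cells satisfies $\log d_n=o(\log n)$. Apply the learner of Theorem~\ref{thm:coin} to the cell indices. Its leakage curves are those of the discretized clusters, so they are monotone for every $n$. Its excess error on the discretized problem tends to zero, and the discretized Bayes error tends to the true one \cite{DGL}.
\end{remark}

Our main theorem treats the opposite regime, in which the accuracy is fixed and the domain grows.

\begin{theorem}\label{thm:main}
Let $\theta_k=2/(1+\sqrt{k-1})^2$. For every $k\ge2$ and $0<\eps<1/2$,
\[
\lim_{d\to\infty}\frac{\log n_{\rm mon}(d,k,\eps)}{\log d}=2+\theta_k\Bigl(\frac1\eps-2\Bigr).
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:upper}.\end{proof}

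\begin{remark}
The learner we construct for $k$ clusters is also monotone for any larger number. Monotonicity for all $k$ at once therefore takes $d^{1+1/(2\eps)+o(1)}$ samples. By restriction to a shattered set, the lower bounds in Theorems~\ref{thm:opt}--\ref{thm:main} hold for agnostic learning of any class of VC dimension $d$.
\end{remark}

The two ends of the curve drive the lower bounds. The slope at $p=1$ forces each doubling of the signal to raise the learner's confidence by at least as much as the previous doubling. Only about $\log n$ doublings are statistically visible, so the last one is worth at least order $1/\log n$, and the learner must have been that far from certain before it. The slope at $p=0$ forces a fraction $\theta_k$ of the same increase to be available when the signal doubles at just \emph{one} input. An input of mass $1/d$ can double about $\log d$ more times, and the learner must hold confidence in reserve for all of them.

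\section{Learners with Guaranteed Leakage Curves}\label{sec:learners}
All three learners start by erasing the information that Theorem~\ref{thm:structure} forbids them to use. Each record $(x,y)$ is replaced by a vector $Z\in\{-1,+1\}^d$ with $Z_x=y$ and independent fair signs elsewhere. For a record drawn from $P$, the density of $Z$ with respect to the uniform distribution is
\begin{equation}\label{eq:Z}
1+\ip{m_P}{z}.
\end{equation}
It depends only on $m_P$, and $\E Z=m_P$. We call the $j$th coordinates of these vectors the \emph{votes} at input $j$. If $2l+1$ independent signs have mean $u$, their majority has mean $M_l(u)$, where $M_l$ is odd, $M_l(1)=1$, and
\begin{equation}\label{eq:maj}
M_l'(u)=b_l(1-u^2)^l,\qquad b_l=(2l+1)\binom{2l}{l}4^{-l}\le\sqrt{2l+1}.
\end{equation}

\subsection{A Random Number of Votes}\label{sec:L1}
For Theorem~\ref{thm:opt}, let $r=\lceil n/2\rceil$. Draw $l\in\{0,\dots,r-1\}$ with probability proportional to $1/b_l$, and predict the majority of the first $2l+1$ votes at each input.

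\subsection{Averaging over Noise Levels}\label{sec:L2}
For Theorem~\ref{thm:coin}, let $n'=2l+1$ be the largest odd number not exceeding $n$, and write $M=M_l$. Given the votes $z_1,\dots,z_{n'}$ at input $j$, let $M(t;z)$ be the expected majority of independent signs with means $tz_1,\dots,tz_{n'}$. Predict with mean
\[
\frac1L\int_0^1M(t;z)\,\frac{dt}t,\qquad\text{where } L=\int_0^1M(t)\,\frac{dt}t .
\]
This lies in $[-1,1]$, because majority is odd and increasing and hence $|M(t;z)|\le M(t)$.

\subsection{Pooling across Inputs}
The preceding learner treats the inputs separately, and its bound gives the exponent $1/\eps$. To reach the exponent of Theorem~\ref{thm:main}, the confidence at an input must also depend on the total signal. With $\beta\approx\sqrt n$, the response at input $j$ is roughly proportional to
\[
\operatorname{sign}(m_j)\Bigl[\theta_k\log(\beta|m_j|)+(1-\theta_k)\log\frac{\beta\|m\|_1}{d}\Bigr]
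\]
when both logarithms are large. Appendix~\ref{app:upper} defines a smooth version of this response and shows that its leakage curves are monotone. It then realizes the response from the vectors $Z$ by Richardson extrapolation over subsample sizes. A small linear term absorbs the extrapolation error, so the final learner is exactly monotone.

\section{Previous Work}\label{sec:previous}
The leakage model is due to Barnes and Dubrawski \cite{BD17,BD19}, and \cite{BD19} is the closest work to ours. Its shape results concern population-optimal learners, and our proofs do not use them. Rabinowicz and Rosset \cite{RR} correct cross-validation for correlated data, Moscovich and Rosset \cite{MR} study the bias caused by preprocessing, and Roth \cite{Roth} measures several kinds of leakage empirically. These works analyze given procedures. We know of no earlier bound on the number of samples needed to guarantee the shape of the curve.

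That a mismatched training distribution can beat the matched one was shown by Gonz\'alez and Abu-Mostafa \cite{GA}. Medvedev, Lyu, Li and Srebro \cite{MLLS} show that for mixture weights this is the generic situation. Theorem~\ref{thm:no}(a) is an observation in the same spirit. Our main results concern the average over folds, where the guarantee becomes attainable.

Monotonicity in the \emph{sample size} was raised by Devroye, Gy\"orfi and Lugosi \cite{DGL}. Pestov \cite{Pestov} constructed a universally consistent classifier with this property, and Bousquet et al.\ \cite{Bousquet} showed that any classifier can be given it with nearly the same rate. Our question is modeled on theirs. For leakage, consistency survives but the rate does not.

Several tools are borrowed. That the mean of a sample-based rule is a polynomial, and that this restricts which distribution it can favor, is central to work on fair scores for generative forecasts \cite{Ferro,FKW}. Cancelling bias by combining sample sizes goes back to Butzer \cite{Butzer} and the generalized jackknife \cite{SGO}. Corollary~\ref{cor:threshold} uses the binary search tree of online learning \cite{Littlestone}. Finally, the rate $d^2/\eps^2$ and the hardness of thresholds both have counterparts under privacy constraints \cite{DJW,ALMM}, although we assume no privacy.

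\section{Conclusion}
For classifiers trained on finite samples, the shape of the leakage curve is a property that has to be paid for. Optimism on average costs a factor of $d$, monotonicity costs an exponent linear in $1/\eps$, and convexity is unavailable. In particular, every classifier with a polynomial worst-case rate has non-monotone cross-validation curves at all large sample sizes. These results concern exact guarantees over all distributions. They do not say that violations are large on typical data, but they do show that shape constraints on such a classifier's curve are assumptions about the data.

The choice of loss matters. With one input and the squared loss, let $\bar y$ be the mean training label and predict $\bar y\,(1\pm(n-1)^{-1/2})$ with a fair random sign. This prediction is unbiased and has variance $1/(n-1)$ under every distribution, a device similar to the variance correction in \cite{Ferro}. Every fold then has a decreasing and convex curve. We leave open the costs for general losses, and the cost of allowing violations of a prescribed small size.

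\begin{thebibliography}{99}\small
\bibitem{BD19} M. Barnes and A. Dubrawski. On the interaction effects between prediction and clustering. \emph{AISTATS}, 2019. arXiv:1807.06713.
\bibitem{Bousquet} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. \emph{COLT}, 2022. arXiv:2202.05246.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{BD17} M. Barnes and A. Dubrawski. The binomial block bootstrap estimator for evaluating loss on dependent clusters. \emph{UAI}, 2017.
\bibitem{RR} A. Rabinowicz and S. Rosset. Cross-validation for correlated data. arXiv:1904.02438, 2019.
\bibitem{MR} A. Moscovich and S. Rosset. On the cross-validation bias due to unsupervised preprocessing. arXiv:1901.08974, 2019.
\bibitem{Roth} S. Roth. Which leakage types matter? A quantitative landscape across 2,047 benchmark datasets. arXiv:2604.04199, 2026.
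\bibitem{GA} C. R. Gonz\'alez and Y. S. Abu-Mostafa. Mismatched training and test distributions can outperform matched ones. \emph{Neural Computation}, 27, 2015.
\bibitem{MLLS} M. Medvedev, K. Lyu, Z. Li and N. Srebro. Shift is good: mismatched data mixing improves test performance. arXiv:2510.25108, 2025.
\bibitem{Pestov} V. Pestov. A universally consistent learning rule with a universally monotone error. \emph{JMLR}, 23, 2022.
\bibitem{Ferro} C. A. T. Ferro. Fair scores for ensemble forecasts. \emph{Q. J. R. Meteorol. Soc.}, 140, 2014.
\bibitem{FKW} R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
\bibitem{Butzer} P. L. Butzer. Linear combinations of Bernstein polynomials. \emph{Canad. J. Math.}, 5, 1953.
\bibitem{SGO} W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. \emph{JASA}, 66, 1971.
\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
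\bibitem{DJW} J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{JASA}, 113, 2018.
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs}
We use one parametrization throughout. Let $\bar P$ be the average of the clusters, and put
\[
\tau=\frac{kp-1}{k-1}\in[\tau_0,1],\qquad \tau_0=-\frac1{k-1}.
\]
Fold $i$ trains on $\bar P+\tau(P_i-\bar P)$. Hence $\bar e(p)=\frac12-\frac1{2k}g(\tau)$, where
\[
g(\tau)=\sum_{i=1}^k\ip{F_{\bar P+\tau(P_i-\bar P)}}{m_{P_i}}.
\]
A learner is optimistic when always $g(\tau)\ge g(\tau_0)$, and monotone when always $g'\ge0$.

\subsection{Proof of Theorem~\ref{thm:no}}\label{app:no}
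\begin{proof}
(a) Taking $P_1=Q$ and all other clusters equal to $P$ gives $\ip{F_Q-F_P}{m_Q}\ge0$ for all $P,Q$. Let $U$ be a distribution with $m_U=0$. Replace $Q$ by $(1-t)U+tQ$, whose signed mass is $tm_Q$. Dividing by $t$ and letting $t\downarrow0$ gives $\ip{F_U-F_P}{m_Q}\ge0$. Since $m_Q$ can be any $\pm\one_j$, we get $F_P=F_U$. On one of the two point masses at input $1$, the excess error is then at least $1/2$.

(b) Restrict to distributions supported on input $1$, and let the polynomial $f(\mu)$ be the response there when the mean label is $\mu$. Take clusters with mean labels $\mu+t,\mu-t,\mu,\dots,\mu$, where $t>0$. Concavity of $g$ says
\[
f''(\mu+\tau t)(\mu+t)+f''(\mu-\tau t)(\mu-t)\le0 .
\]
At $\tau=0$ this gives $\mu f''(\mu)\le0$ for $|\mu|<1$. At $\mu=0$ and $\tau=\tau_0$ it then gives
\[
0\le f''(\tau_0t)\le f''(-\tau_0t)\le0\qquad(0<t<1).
\]
So $f''$ vanishes on an interval, and therefore $f(\mu)=f(0)+b\mu$. As $|f|\le1$ on $[-1,1]$, we have $b\le1$. The excess errors at $\mu=\pm\frac12$ average to $\frac14(1-b/2)\ge\frac18$.
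\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure} and Corollary~\ref{cor:threshold}}\label{app:structure}
\begin{proof}[Proof of the theorem]
Let $P$ have full support, and let $z$ be a signed measure of total mass zero. Define $m_z$ by linearity. For small $h>0$, take the clusters $P+hz,P-hz,P,\dots,P$, and put $s=h/(k-1)$. Optimism gives
\[
0\le g(-\tau_0)-g(\tau_0)=2h\,\ip{F_{P+sz}-F_{P-sz}}{m_z}.
\]
Letting $h\to0$, we obtain
\begin{equation}\label{eq:psd}
\ip{DF_P[z]}{m_z}\ge0 .
\end{equation}
Now suppose $m_z=0$, and let $z'$ be any signed measure of total mass zero. Applying \eqref{eq:psd} to $z'+tz$ for all real $t$ shows that $\ip{DF_P[z]}{m_{z'}}=0$. The vectors $m_{z'}$ fill $\R^d$, so $DF_P[z]=0$. This is a polynomial identity in $P$, and so it holds on the whole affine hull of the distributions. Thus $F_P$ factors through the affine surjection $P\mapsto m_P$ onto $\R^d$, and the factor $F$ is a polynomial. By \eqref{eq:psd} and continuity, $\ip{DF(m)v}{v}\ge0$ on $\B$.

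For \eqref{eq:slope}, construct $P$ by putting mass $|m_i|$ on $(i,\operatorname{sign}m_i)$ for each $i$, and splitting the leftover mass $1-\|m\|_1$ equally between $(j,+1)$ and $(j,-1)$. The path $P+\frac t2(\delta_{(j,+1)}-\delta_{(j,-1)})$ has signed mass $m+t\one_j$. Its Fisher information at $t=0$ is
\[
I=\frac1{4P(j,+1)}+\frac1{4P(j,-1)}\le\frac1{1-\|m\|_1}.
\]
The derivative of $\E a_j(S)$ along the path is the expectation of $a_j(S)$ times the score of the sample. By Cauchy--Schwarz, its absolute value is at most $\sqrt{nI}$.
\end{proof}

\begin{proof}[Proof of the corollary]
Restrict the learner to the inputs $1,\dots,2^D-1$, and label them by one of the $2^D$ thresholds, chosen uniformly. Binary search visits distinct inputs $x_1,\dots,x_D$. Their labels $\sigma_1,\dots,\sigma_D$ are independent fair signs, and $x_t$ is determined by $\sigma_1,\dots,\sigma_{t-1}$. Put
\[
m^t=\frac1D\sum_{s\le t}\sigma_s\one_{x_s},\qquad H(m)=\ip{F(m)}{m}.
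\]
Condition on the first $t-1$ labels. Construct $P$ with signed mass $m^{t-1}$ as above, with the leftover mass, which is at least $1/D$, placed at $x_t$. Let $z=\frac1{2D}(\delta_{(x_t,+1)}-\delta_{(x_t,-1)})$. Then $P+sz$ is a distribution for $|s|\le1$, and at $s=\sigma_t$ its signed mass is $m^t$.

The quantity $H(m_{P+sz})$ is the expectation of a $[-1,1]$-valued function of $n+1$ independent records. Its second derivative in $s$ is therefore at most $n(n+1)\|z\|_1^2=n(n+1)/D^2$. Averaging over $\sigma_t$ cancels the first-order term, so
\[
\E H(m^t)\le\E H(m^{t-1})+\frac{n(n+1)}{2D^2}.
\]
As $H(0)=0$, some threshold has $H(m^D)\le n(n+1)/(2D)$. The uniform distribution on its records $(x_t,\sigma_t)$ has signed mass $m^D$, so its error is at least $\frac12-n(n+1)/(4D)$. Take $D$ large.
\end{proof}

\subsection{Three Lemmas}
The first lemma characterizes monotonicity. Let $F:\B\to\R^d$ be any smooth map, and let the clusters have signed masses $m+v_i\in\B$, where $\sum_iv_i=0$. With $u_i=m+\tau v_i$, the associated curve is $g(\tau)=\sum_i\ip{F(u_i)}{m+v_i}$. Define
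\[
G(u)=DF(u)^\top u,\qquad J_u(w)=\ip{DF(u)w}{w}.
\]
Since $m+v_i=u_i+(1-\tau)v_i$,
\begin{equation}\label{eq:gprime}
g'(\tau)=\sum_i\ip{DF(u_i)v_i}{m+v_i}=\sum_i\ip{G(u_i)}{v_i}+(1-\tau)\sum_iJ_{u_i}(v_i).
\end{equation}

\begin{lemma}\label{lem:criterion}
We have $g'\ge0$ on $[\tau_0,1]$ for all clusters if and only if the following hold on $\B$.
\begin{enumerate}
\item[(C1)] $J_u(w)\ge0$ for all $w\in\R^d$.
\item[(C2)] $\ip{G(u)-G(u')}{u-u'}\ge0$.
\item[(C3)] $\sum_i\ip{G(u_i)}{w_i}\le k\sum_iJ_{u_i}(w_i)$ whenever $u_1,\dots,u_k$ have mean $m$, $w_i=u_i-m$, and all the points $m-(k-1)w_i$ lie in $\B$.
\end{enumerate}
Conditions (C1) and (C3) alone give $g'\ge0$ on $[\tau_0,0]$.
\end{lemma}
\begin{proof}
For $\tau\ge0$, the first sum on the right of \eqref{eq:gprime} equals $\sum_i\ip{G(u_i)-G(m)}{v_i}$. So (C1) and (C2) give $g'(\tau)\ge0$. For $\tau<0$, put $w_i=\tau v_i$. Then
\[
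|\tau|\,g'(\tau)=\Bigl(1+\frac1{|\tau|}\Bigr)\sum_iJ_{u_i}(w_i)-\sum_i\ip{G(u_i)}{w_i}.
\]
Here $1+1/|\tau|\ge k$, and $m-(k-1)w_i$ lies between $m$ and $m+v_i$. So (C1) and (C3) give $g'(\tau)\ge0$.

Conversely, the last display at $\tau=\tau_0$ gives (C3). Now take $v_1=-v_2$ and all other $v_i=0$. Then $\tau=1$ gives (C2), and $\tau=0$ gives (C1) in the interior of $\B$, hence on $\B$.
\end{proof}

The second lemma is where the constant $\theta_k$ comes from.

\begin{lemma}\label{lem:scalar}
Let $\psi$ be smooth and odd on $[-U,U]$, and nondecreasing and concave on $[0,U]$. Put $\rho(u)=\psi(u)/u$, with $\rho(0)=\psi'(0)$. If $u_1,\dots,u_k\in[-U,U]$ have mean $\mu$ and $w_i=u_i-\mu$, then
\[
\sum_i\psi(u_i)w_i\le k\theta_k\sum_i\rho(u_i)w_i^2 .
\]
\end{lemma}
\begin{proof}
For $0\le u\le U$ we have $\psi(u)=\psi'(U)\min(u,U)-\int_0^U\min(u,h)\psi''(h)\,dh$. Thus $\rho$ is a nonnegative mixture of the functions $1/\max(h,|u|)$ with $h>0$, and we may assume it is one of them.

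Let $q=\sqrt{k-1}$ and $\lambda=k\theta_k-1=(q-1)^2/(q+1)^2$. The claim is
\[
\sum_iT_i\le0,\qquad T_i=\rho(u_i)\,w_i(\mu-\lambda w_i).
\]
It is clear if $\mu=0$. Otherwise, by symmetry and by rescaling $u$ and $h$, assume $\mu=1$.

Put $s=\lambda(k-2)/k\ge0$. Using $k=q^2+1$,
\[
\bigl(\sqrt{1+\lambda},\ \sqrt{\lambda+s},\ \sqrt{\lambda-s}\bigr)=\frac{\sqrt{2/k}}{q+1}\,\bigl(q^2+1,\ q^2-q,\ q-1\bigr).
\]
For $w>0$ and $x>1$, the AM--GM inequality now gives
\begin{align}
\frac{w(1-\lambda w)}{1+w}-sw&=1+2\lambda+s-(\lambda+s)(1+w)-\frac{1+\lambda}{1+w}\notag\\
&\le\bigl(\sqrt{1+\lambda}-\sqrt{\lambda+s}\bigr)^2=\frac2k,\label{eq:pos}\\
\frac{x(1+\lambda x)}{x-1}-sx&=1+2\lambda-s+(\lambda-s)(x-1)+\frac{1+\lambda}{x-1}\notag\\
&\ge\bigl(\sqrt{1+\lambda}+\sqrt{\lambda-s}\bigr)^2=\frac{2(k-1)}k.\label{eq:neg}
\end{align}
Let $A=\sum_{w_i>0}w_i=\sum_{w_i<0}|w_i|$, which we may assume is positive, and let $\Sigma=\sum_{w_i>0}T_i$. At most $k-1$ indices have $w_i>0$. For each of them, $\rho(u_i)\le\rho(1)$ and $\rho(u_i)\le1/(1+w_i)$. Hence $T_i\le\rho(1)w_i$, and $T_i\le sw_i+2/k$ by \eqref{eq:pos} (the latter is trivial if $T_i\le0$). Therefore
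\[
\Sigma\le\rho(1)A\qquad\text{and}\qquad\Sigma\le sA+\frac{2(k-1)}k .
\]
Consider an index with $w_i=-x<0$, so that $x\le A$ and $-T_i=x\rho(u_i)(1+\lambda x)$. If $\rho(u_i)\ge\rho(1)$, then $-T_i\ge x\Sigma/A$ by the first bound. Otherwise $u_i<-\max(h,1)$, so $x>2$ and $\rho(u_i)=1/(x-1)$. Then \eqref{eq:neg} and the second bound give
\[
-T_i=x\,\frac{1+\lambda x}{x-1}\ge x\,\frac{1+\lambda A}{A-1}\ge\frac{x\Sigma}A .
\]
Summing over these indices yields $\sum_{w_i<0}T_i\le-\Sigma$.
\end{proof}

The third lemma is shared by all the lower bounds. For an optimistic learner, let $\sigma$ be uniform on $\{-1,+1\}^d$, and for $0\le\alpha\le1$ define
\[
\chi(\alpha)=\E\ip{F(\alpha\sigma/d)}{\sigma/d},\qquad\gamma(\alpha)=\alpha\chi'(\alpha)=\E\ip{G(\alpha\sigma/d)}{\sigma/d}.
\]
Note that $\chi(0)=0$ and $\chi\le1$.

\begin{lemma}\label{lem:ray}
Let $0<\alpha<1$. An $\eps$-accurate optimistic learner satisfies
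\begin{equation}\label{eq:chi}
1-\frac{2\eps}\alpha\le\chi(\alpha)\le\frac\alpha d\sqrt{\frac n{1-\alpha}} .
\end{equation}
If the learner is monotone, then $\gamma$ is nondecreasing. If in addition $0<\delta<\chi(\alpha)$, then $\gamma(\alpha)>0$ and
\begin{equation}\label{eq:ray}
\sqrt n\ge\frac{\delta d\sqrt{1-\alpha}}\alpha\,\exp\Bigl(\frac{\chi(\alpha)-\delta}{\gamma(\alpha)}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
The average excess error at the signed masses $\alpha\sigma/d$ is $\frac\alpha2(1-\chi(\alpha))$, which gives the left inequality in \eqref{eq:chi}. Next, $\chi(\alpha)$ is the average over $j$ of $\E\,\sigma_jF_j(\alpha\sigma/d)$. Given the other signs, this expectation is half the change in $F_j$ as coordinate $j$ moves from $-\alpha/d$ to $\alpha/d$. So \eqref{eq:slope} gives the right inequality.

By (C2), $\gamma$ is nondecreasing. Choose $\alpha_0\in(0,\alpha)$ with $\chi(\alpha_0)=\delta$. Then
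\[
0<\chi(\alpha)-\delta=\int_{\alpha_0}^\alpha\gamma(t)\,\frac{dt}t\le\gamma(\alpha)\log\frac\alpha{\alpha_0},
\]
while \eqref{eq:chi} at $\alpha_0$ gives $\sqrt n\ge\delta d\sqrt{1-\alpha}/\alpha_0$. Combining the two proves \eqref{eq:ray}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{proof}
\textbf{Lower bound.} With $\alpha=4\eps\le\frac12$, \eqref{eq:chi} gives $\frac12\le4\eps\sqrt{2n}/d$.

\textbf{Upper bound.} The learner of Section~\ref{sec:L1} has $F_j(m)=f(m_j)$, where
\[
f=c\sum_{l<r}\frac{M_l}{b_l},\qquad\frac1c=\sum_{l<r}\frac1{b_l}\ge\frac r{\sqrt{2r-1}}\ge\frac{\sqrt n}2 .
\]
The function $f$ is odd and $f(1)=1$. By \eqref{eq:maj}, its derivative is
\[
\rho(u)=c\sum_{l<r}(1-u^2)^l=c\,\frac{1-(1-u^2)^r}{u^2}.
\]
For $0<u\le1$ we get $u(1-f(u))\le u\int_u^1ct^{-2}dt\le c$. The excess error is thus at most $dc/2\le d/\sqrt n$.

Since $g$ is a sum over coordinates, it suffices to prove optimism for one coordinate, with cluster values $\mu+v_i\in[-1,1]$. We use that $\rho$ is positive and even, that $\rho$ is nonincreasing on $[0,1]$, and that $u^2\rho(u)$ is nondecreasing there. The last fact makes $uf(u)$ convex, because its second derivative is $(u^2\rho)'/u$. So for $0\le\tau\le1$,
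\[
g(\tau)=\sum_iu_if(u_i)+(1-\tau)\sum_i\bigl(f(u_i)-f(\mu)\bigr)v_i\ge k\mu f(\mu)=g(0).
\]
It remains to show that $g$ is nondecreasing on $[\tau_0,0]$. Condition (C1) is clear, and (C3) reads
\[
\sum_i\rho(u_i)\,w_i\bigl(\mu-(k-1)w_i\bigr)\le0 .
\]
This is trivial for $\mu=0$, so by symmetry let $\mu>0$. If all $u_i\ge-\mu$, then $\sum_i\rho(u_i)w_i=\sum_i(\rho(u_i)-\rho(\mu))w_i\le0$, which suffices. Otherwise some $u_i<-\mu$, and its term is at most $-\rho(u_i)u_i^2\le-\rho(\mu)\mu^2$. A term can be positive only if $w_i>0$. There are at most $k-1$ such terms, each at most $\rho(\mu)\mu^2/(4(k-1))$. So the sum is negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coin}}\label{app:coin}
\begin{proof}
\textbf{Lower bound.} Take $\alpha=1/\ee$. Since $\gamma$ is nondecreasing,
\[
\gamma(\alpha)\le\int_\alpha^1\gamma(t)\,\frac{dt}t=\chi(1)-\chi(\alpha)\le2\ee\eps .
\]
Also $\chi(\alpha)\ge1-2\ee\eps>\eps$. Squaring \eqref{eq:ray} with $\delta=\eps$ gives
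\[
n\ge(1-1/\ee)\,\ee^{-1/\ee}\,\eps^2d^2\exp\Bigl(\frac1{\ee\eps}\Bigr),
\]
and the constant exceeds $0.4$.

\textbf{Upper bound.} If the votes have mean $u$, then $\E M(t;z)=M(tu)$. So the learner of Section~\ref{sec:L2} has
\[
F_j(m)=f(m_j),\qquad f(u)=\frac1L\int_0^uM(t)\,\frac{dt}t .
\]
In each coordinate $G(u)=M(u)/L$ and $f'(u)=G(u)/u$. By \eqref{eq:maj}, $M$ is odd and increasing, and it is concave on $[0,1]$. This gives (C1) and (C2). Lemma~\ref{lem:scalar} gives (C3) for every $k$, since $\theta_k\le1$.

Hoeffding's inequality gives $M(t)\ge1-2\exp(-n't^2/2)$ for $t\in[0,1]$. We integrate this over $t\ge1/\sqrt{n'}$ and use $n'\ge7n/8$:
\[
L\ge\tfrac12\log n'-2\int_1^\infty \ee^{-s^2/2}\,ds\ge\tfrac12\log n-1 .
\]
For $0<u\le1$ we have $1-f(u)\le\log(1/u)/L$. Writing $\alpha=\|m\|_1$, the excess error is therefore at most
\[
\frac1{2L}\sum_j|m_j|\log\frac1{|m_j|}\le\frac{\alpha\log(d/\alpha)}{2L}\le\frac{\log d+1/\ee}{\log n-2}.
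\]
For $d=1$, take $n=\lceil\exp(2+1/(\ee\eps))\rceil\le8\exp(1/(\ee\eps))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}
The key step is an upper bound on $\gamma$ that improves as $d$ grows.

\begin{lemma}\label{lem:reserve}
Let $0<\alpha<1$ and $T=(1-\alpha)/k^2$, and suppose $Td>1$. Every monotone learner satisfies
\[
\theta_k\,\gamma(\alpha)\log(Td)\le1-\chi(\alpha).
\]
\end{lemma}
\begin{proof}
Let $j$ be a uniformly random input, independent of $\sigma$. Let $y^t$ be the vector $\alpha\sigma/d$ with its $j$th coordinate replaced by $t\sigma_j$. It lies in $\B$ for $|t|\le1-\alpha$. Define
\[
\phi(t)=\E\,\sigma_jF_j(y^t),\qquad\Gamma(t)=\E\,\sigma_jG_j(y^t).
\]
Flipping $\sigma_j$ shows that both functions are odd. They are nondecreasing by (C1) and (C2). Moreover,
\[
\phi\le1,\qquad\phi'(t)=\E J_{y^t}(\one_j),\qquad\phi(\alpha/d)=\chi(\alpha),\qquad\Gamma(\alpha/d)=\gamma(\alpha)\ge0 .
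\]
Let $q=\sqrt{k-1}$ and $\alpha/d\le t\le T$. We apply (C3) to $u_1=y^{qt}$ and $u_2=\dots=u_k=y^{-t}$. With $\Delta=(q+1)t/k\le t$,
\[
w_1=q^2\Delta\,\sigma_j\one_j,\qquad w_2=\dots=w_k=-\Delta\,\sigma_j\one_j .
\]
The $j$th coordinate of $m-(k-1)w_i$ has absolute value at most $t+(k-1)^2t\le1-\alpha$, so these points lie in $\B$. Taking expectations in (C3) gives
\[
q^2\Delta\,[\Gamma(qt)+\Gamma(t)]\le kq^2\Delta^2\,[q^2\phi'(qt)+\phi'(t)].
\]
Both values of $\Gamma$ are at least $\gamma(\alpha)$, so
\[
\frac{2\gamma(\alpha)}t\le(q+1)\,[q^2\phi'(qt)+\phi'(t)].
\]
Integrate over $[\alpha/d,T]$. All values of $\phi$ that occur lie in $[\chi(\alpha),1]$, and hence
\[
2\gamma(\alpha)\log(Td/\alpha)\le(q+1)^2\,(1-\chi(\alpha)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\alpha\in(2\eps,1)$ and $0<\delta<1-2\eps/\alpha$. Insert Lemma~\ref{lem:reserve} and $\chi(\alpha)\ge1-2\eps/\alpha$ into \eqref{eq:ray}. As $d\to\infty$,
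\[
\tfrac12\log n\ge\log d+\theta_k\,\frac{1-2\eps/\alpha-\delta}{2\eps/\alpha}\,\log d-O(1).
\]
Divide by $\frac12\log d$, let $d\to\infty$, and then let $\delta\to0$ and $\alpha\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:upper}
We first construct an ideal response. Fix $0<\eta<1/4$ and put $\theta=\theta_k+2\eta<1$. Let $\psi(u)=u/\sqrt{1+u^2}$, applied to vectors coordinatewise. For $u\in\R^d$ define
\begin{gather*}
R(u)=\frac1d\sum_j\sqrt{1+u_j^2}\ \ge1,\qquad c(R)=1-(1-\theta)R^{-\eta}\in[\theta,1],\\
G_0(u)=c(R(u))\,\psi(u),\qquad F_0(u)=\int_0^1G_0(tu)\,\frac{dt}t .
\end{gather*}

\begin{lemma}\label{lem:ideal}
For every $\beta>0$, the map $m\mapsto F_0(\beta m)$ satisfies (C1)--(C3).
\end{lemma}
\begin{proof}
We verify the three inequalities for $F_0$ on all of $\R^d$. They are preserved by rescaling the argument. The Jacobian
\[
DG_0(u)=c(R)\diag\bigl((1+u_j^2)^{-3/2}\bigr)+\frac{c'(R)}d\,\psi(u)\psi(u)^\top
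\]
is symmetric and positive definite. So is $DF_0(u)=\int_0^1DG_0(tu)\,dt$, and $DF_0(u)^\top u=G_0(u)$. This proves (C1) and (C2). Since $c\ge\theta$ and $\int_0^1(1+t^2u_j^2)^{-3/2}dt=(1+u_j^2)^{-1/2}$, we also have
\begin{equation}\label{eq:J}
J_u(w)\ge\theta\sum_j\frac{w_j^2}{\sqrt{1+u_j^2}} .
\end{equation}

For (C3), take any $u_1,\dots,u_k$, with deviations $w_i$ from their mean. Write
\[
R_i=R(u_i),\qquad c_i=c(R_i),\qquad V_i=\sum_j\frac{w_{ij}^2}{\sqrt{1+u_{ij}^2}},\qquad V=\sum_iV_i,
\]
and number the points so that $R_1$ is largest. Lemma~\ref{lem:scalar}, applied in each coordinate, gives $\sum_i\ip{\psi(u_i)}{w_i}\le k\theta_kV$. Writing $c_i=c_1-(c_1-c_i)$ and using $|\psi|\le1$,
\begin{equation}\label{eq:split}
\sum_i\ip{G_0(u_i)}{w_i}\le k\theta_kV+\sum_i(c_1-c_i)\|w_i\|_1 .
\end{equation}
By Cauchy--Schwarz, $\|w_i\|_1\le\sqrt{dR_iV_i}$. Consequently,
\[
d(R_1-R_i)\le\|w_1\|_1+\|w_i\|_1\le2\sqrt{dR_1V}.
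\]
Since $c'(R)\le\eta/R$ and $\log x\le(x-1)/\sqrt x$ for $x\ge1$,
\[
c_1-c_i\le\eta\,\frac{R_1-R_i}{\sqrt{R_1R_i}}\le2\eta\sqrt{\frac V{dR_i}} .
\]
Each term of the last sum in \eqref{eq:split} is therefore at most $2\eta V$. So the right side of \eqref{eq:split} is at most $k\theta V$, and (C3) follows from \eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:size}
Let $\beta\ge d$ and $L=1+\log(\beta/d)+\theta\log d$. For all $m\in\B$,
\[
\|F_0(\beta m)\|_\infty\le L,\qquad\ip{F_0(\beta m)}{m}\ge\|m\|_1\log\frac\beta d-1-\frac1\eta .
\]
\end{lemma}
\begin{proof}
Write $F_0(\beta m)=\int_0^\beta G_0(sm)\,ds/s$. We have $R(sm)-1\le s/d$ and $1-R^{-\eta}\le\min(1,R-1)$. Hence
\[
\|G_0(sm)\|_\infty\le\theta\min(1,s)+(1-\theta)\min(1,s/d),
\]
and the integral of the right side against $ds/s$ is $L$.

Next, $\|u\|_1-d\le\ip{\psi(u)}{u}\le\|u\|_1$ and $1-c(R(u))\le(d/\|u\|_1)^\eta$. It follows that
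\[
\ip{G_0(sm)}{m}\ge\|m\|_1-d/s-(d/s)^\eta .
\]
Integrate this over $[d,\beta]$, and use $\ip{G_0(sm)}{m}\ge0$ on $[0,d]$.
\end{proof}

The next lemma turns an ideal response into a learner, with almost no loss in the exponent.

\begin{lemma}\label{lem:realize}
Fix $0<\eta<1$ and constants $C_1,C_2,\dots$. There are $C$ and $\beta_0$, independent of $d$, with the following property. Let $\beta\ge\max(d,\beta_0)$. Let $\Phi:\R^d\to\R^d$ be smooth, with $\|\Phi\|_\infty\le1-\eta$ on $\B$ and
\begin{equation}\label{eq:smooth}
|D^r\Phi_j(x)[h_1,\dots,h_r]|\le C_r\beta^r\|h_1\|_\infty\cdots\|h_r\|_\infty\qquad\text{for all }r\ge1,\ j,\ x .
\end{equation}
Then some learner with $n\le C\beta^{2+\eta}$ has a response $F_P=F(m_P)$ such that $\Xi=F-\Phi$ satisfies, for all $m\in\B$ and $\|v\|_1=1$,
\[
\|\Xi(m)\|_\infty,\quad\|D\Xi(m)v\|_\infty,\quad\|D^2\Xi(m)[v,v]\|_\infty\ \le\ \beta^{-2}.
\]
\end{lemma}
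\begin{proof}
Implied constants depend only on $\eta$ and the $C_r$. Fix an integer $s>60/\eta$, and let $n_0=\lceil\beta^{2+\eta}\rceil$ and $n=sn_0$. Solving a Vandermonde system, choose $\omega_1,\dots,\omega_s$ with
\[
\sum_l\omega_l=1,\qquad\sum_l\omega_l\,l^{-i}=0\quad(1\le i<s).
\]
Convert the sample $S$ into $n$ vectors $Z$ as in Section~\ref{sec:learners}. Let $\bar Z_l$ be the mean of a uniformly random subset of $ln_0$ of them, and define
\[
a(S)=\sum_{l=1}^s\omega_l\,\E[\Phi(\bar Z_l)\mid S].
\]

\textbf{This is a learner.} Let $\hat m\in\B$ be the signed mass of the empirical distribution of $S$. Given $S$, the $n$ vectors are independent and their average has expectation $\hat m$. Apply Hoeffding's inequality to this average, and its version for sampling without replacement \cite{Hoeffding} to the random subset. A union bound over coordinates gives
\[
\E\bigl[\|\bar Z_l-\hat m\|_\infty\mid S\bigr]=O\bigl(\sqrt{\log(2d)/n_0}\bigr).
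\]
By \eqref{eq:smooth}, $\|a(S)-\Phi(\hat m)\|_\infty=O(\beta^{-\eta/2}\sqrt{\log2\beta})$. So $a(S)\in[-1,1]^d$ for every $S$ once $\beta$ is large. By \eqref{eq:Z}, the response $F=\sum_l\omega_l\E\Phi(\bar Z_l)$ depends only on $m=m_P$.

\textbf{Values.} Unconditionally, $\bar Z_l$ is the mean of $N=ln_0$ independent copies of $Z$. For $1\le r<s$, expand $\E(\bar Z_l-m)^{\otimes r}$ according to which of the $r$ sample indices coincide. A pattern with $t$ distinct indices contributes $N^{-r}N(N-1)\cdots(N-t+1)$ times a tensor that does not depend on $N$. This tensor vanishes unless $t\le r/2$. The moment is thus a linear combination of $N^{-1},\dots,N^{-(r-1)}$, and the weights $\omega_l$ cancel it.

Now expand $\Phi_j$ about $m$ to order $s-1$. Only the constant term and the remainder survive. By \eqref{eq:smooth}, Hoeffding's inequality and a union bound,
\[
|\Xi_j(m)|=O\Bigl(\beta^s\max_l\E\|\bar Z_l-m\|_\infty^s\Bigr)=O\bigl((\beta^{-\eta}\log2\beta)^{s/2}\bigr)=O(\beta^{-30}).
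\]

\textbf{Derivatives.} By \eqref{eq:smooth}, $\Phi_j=O(\beta)$ on $[-1,1]^d$. So $F_j(m)$ is the integral of a function of size $O(\beta)$ against the product of $n$ densities of the form \eqref{eq:Z}. A derivative in a direction $v$ with $\|v\|_1=1$ replaces one density by $\ip{v}{z}$, which is bounded by $1$. Hence, on $\B$, the trilinear form $D^3\Xi_j$ has norm $O(n^3\beta)=O(\beta^{10})$ with respect to $\ell_1$.

Let $h=\beta^{-13}$, $m\in\B$ and $m'=(1-h)m$, so that $m'\pm hv\in\B$. Central differences give
\begin{align*}
|D^2\Xi_j(m')[v,v]|&=O(\beta^{-30}h^{-2}+\beta^{10}h)=O(\beta^{-3}),\\
|D\Xi_j(m')v|&=O(\beta^{-30}h^{-1}+\beta^{10}h^2)=O(\beta^{-3}).
\end{align*}
Moving from $m'$ to $m$ changes the second derivative by $O(\beta^{10}h)=O(\beta^{-3})$. By polarization, the bilinear form $D^2\Xi_j$ then has norm $O(\beta^{-3})$ throughout $\B$. So the bound on the first derivative also passes from $m'$ to $m$. Take $\beta_0$ large.
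\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $b>\theta_k(\frac1{2\eps}-1)$, so that $b/(b+\theta_k)>1-2\eps$. Take $\eta$ small enough that
\begin{equation}\label{eq:choice}
(1-2\eta)\,\frac b{b+\theta}>1-2\eps .
\end{equation}
Let $\beta=d^{1+b}$, so that $L=1+(b+\theta)\log d$, and define
\[
\Phi(m)=\frac{1-2\eta}L\,F_0(\beta m)+\eta m .
\]
By Lemma~\ref{lem:size}, $\|\Phi\|_\infty\le1-\eta$ on $\B$.

To check \eqref{eq:smooth}, measure all derivatives as multilinear forms on $\ell_\infty$. Each derivative of $R$ of positive order is bounded uniformly in $d$, because $R$ is an average of functions of one coordinate with this property. The functions $\psi$ on $\R$ and $c$ on $[1,\infty)$ are bounded, and so is each of their derivatives. By the chain and product rules, each derivative of each coordinate of $G_0$ is bounded uniformly in $d$. The same holds for $D^rF_0(u)=\int_0^1t^{r-1}D^rG_0(tu)\,dt$ when $r\ge1$. Since $L\ge1$, this gives \eqref{eq:smooth}.

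For large $d$, Lemma~\ref{lem:realize} provides a learner with $n\le Cd^{(1+b)(2+\eta)}$ and response $F=\Phi+\Xi$.

\textbf{Monotonicity.} The derivative $g'(\tau)$ in \eqref{eq:gprime} is linear in $F$. By Lemmas~\ref{lem:criterion} and~\ref{lem:ideal}, the contribution of $F_0(\beta m)$ is nonnegative. The term $\eta m$ contributes $\eta\sum_i\|v_i\|_2^2$. As $\sum_iv_i=0$, the contribution of $\Xi$ equals
\[
\sum_i\ip{(D\Xi(u_i)-D\Xi(m))v_i}{m}+\sum_i\ip{D\Xi(u_i)v_i}{v_i}.
\]
Since $u_i-m=\tau v_i$ and $|\tau|\le1$, its absolute value is at most
\[
2\beta^{-2}\sum_i\|v_i\|_1^2\le2d\beta^{-2}\sum_i\|v_i\|_2^2 .
\]
For large $d$ we have $2d\beta^{-2}\le\eta$, and so $g'\ge0$. The argument uses only $\theta\ge\theta_k+2\eta$. Because $\theta_k$ decreases in $k$, the learner is also monotone for every larger number of clusters.

\textbf{Accuracy.} By Lemma~\ref{lem:size}, uniformly over $m\in\B$,
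\[
\|m\|_1-\ip{F(m)}{m}\le1-(1-2\eta)\,\frac b{b+\theta}+o(1)\qquad(d\to\infty).
\]
By \eqref{eq:choice}, the learner is $\eps$-accurate for large $d$.

Thus $\limsup_{d\to\infty}\log n_{\rm mon}(d,k,\eps)/\log d\le(1+b)(2+\eta)$. Letting $\eta\to0$ and then $b\downarrow\theta_k(\frac1{2\eps}-1)$ gives $2+\theta_k(1/\eps-2)$.
\end{proof}

\end{document}
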